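# Worst-case acceleration of the Inexact Restoration Method by non-monotone line-search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Francisco, Gonçalves, Bazán and Paredes proved that the Inexact Restoration Method of Fischer and Friedlander still converges when its line-search is made non-monotone. We prove that non-monotonicity can also make it faster in the worst case. We assume a compact convex domain, a Lipschitz gradient, and that the restoration and tangent phases can be carried out. Let κ bound the curvature of the penalty function along the search directions, and let L ≤ κ bound the curvature seen between restored points. For each value of the penalty parameter, the monotone method may need order κε⁻² iterations to reach accuracy ε. A constant Zhang–Hager weight with memory Q ≤ (κ/L)^{1/4} divides this order by Q. A restarted mean, which uses neither κ nor L, reduces it to √(κL) ε⁻². For κ ≥ 8L and small ε, no reference value does better if the step is halved from one. Adapting the first trial step as well reduces the leading term to Lε⁻². Global convergence is retained, and none of these bounds requires a constraint qualification.

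**Keywords.** Inexact Restoration Method · Non-monotone line-search · Worst-case complexity · Maratos effect

**AMS Classification.** 49M37 · 65K05 · 90C30 · 90C60

## 1 Introduction

We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to } H(x)=0,\ x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $H:\mathbb R^n\to\mathbb R^m$ are of class $C^1$ and Ω is compact and convex. Throughout, we assume:

**(H1)** ∇f is Lipschitz on Ω with constant K.

Inexact Restoration methods, introduced by Martínez and Pilotta [10], alternate between improving feasibility and decreasing f along the linearized constraints. Fischer and Friedlander [6] control the second phase by a monotone line-search on

$$\phi(x,\theta)=\theta f(x)+(1-\theta)h(x), \tag{2}$$

where $h\ge\|H\|$ is continuous. Francisco, Gonçalves, Bazán and Paredes [7] use instead the averaged reference value of Zhang and Hager [14], with weights bounded away from one. Their main result [7, Lemma 3 and Theorem 3] is that the infeasibility and the tangent directions tend to zero. Their experiments favour large weights, but their theory gives the non-monotone method no advantage.

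Related work does not supply one either. Bueno and Martínez [3] obtained an $O(\varepsilon^{-2})$ optimality bound for a monotone Inexact Restoration method. Andreani, Ramos and Secchin [1] strengthened the optimality condition reached in the limit. Kanzow and Lehmann [9] proved convergence of a non-monotone method on submanifolds under the Kurdyka–Łojasiewicz property. The complexity analyses of non-monotone line-searches in [4, 8] recover the monotone order, with non-monotonicity entering as a loss. Advantages of non-monotone tests are known locally, against the Maratos effect [5, 13].

We prove a global advantage. It is governed by two curvature constants $L\le\kappa$, defined in Section 2, whose ratio can be arbitrarily large. The table shows the coefficient of $\Delta\varepsilon^{-2}$ in the iteration count for each value of the penalty parameter. Here Δ bounds the range of the normalized penalty function. Lower-order terms and factors depending only on the algorithmic parameters r and α are omitted. The lower bounds hold for $\kappa\ge 8L$ and small ε.

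| Line-search | Upper bound | Lower bound |
|---|---|---|
| Monotone | $\kappa$ | $\kappa$ |
| Method of [7], weight $1-1/Q$ | $\kappa/Q+Q\sqrt{\kappa L}$ | $\kappa/Q$ |
| Restarted mean | $\sqrt{\kappa L}$ | $\sqrt{\kappa L}$, for all reference values, when halving from $t=1$ |
| Restarted mean with a step cap | $L$ | $L$, for all step lengths in $(0,1]$ |

We are not aware of an earlier worst-case separation of this kind. The reason for it is that a decrease at the restored points widens the gap below the reference value, and a wider gap admits a longer step.

Our restart test is modelled on the function restart of O'Donoghue and Candès [12]. Judging a step one iteration later goes back to the watchdog technique [5]. For exact restoration, L plays the role of the pullback constant of Boumal, Absil and Cartis [2], and the order in the last row is the one they obtain for feasible methods on manifolds. Here it is reached with one inexact restoration per iteration and no regularity of the feasible set.

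Section 2 states the method, Section 3 proves convergence and the upper bounds, and Section 4 proves the lower bounds. Section 5 contains final remarks.

## 2 Description of the method

The three variants share the following scheme. As in [6, 7], we assume that Steps 1 and 3 can be carried out.

**Algorithm 1.** Choose $r\in[0,1)$, $\beta,\gamma,\bar\gamma>0$, $\alpha,\theta_0\in(0,1)$ and $x_0\in\Omega$. Set $C_0=\phi(x_0,\theta_0)$ and $Q_0=1$. For $k=0,1,\dots$, perform the following steps.

**Step 1. Restoration.** Find $y_k\in\Omega$ with
$$h(y_k)\le r h(x_k),\qquad f(y_k)\le f(x_k)+\beta h(x_k). \tag{3}$$

**Step 2. Penalty parameter.** Let $\theta_{k+1}$ be the first of $\theta_k,\theta_k/2,\dots$ with
$$\phi(y_k,\theta_{k+1})\le\phi(x_k,\theta_{k+1})-\tfrac{1-r}{2}\big(h(x_k)-h(y_k)\big). \tag{4}$$

**Step 3. Tangent direction.** Find $d_k$ with $y_k+d_k\in\Omega$ and
$$a_k:=-\langle\nabla f(y_k),d_k\rangle\ge\gamma\|d_k\|^2,\qquad h(y_k+td_k)\le h(y_k)+\bar\gamma t^2\|d_k\|^2\quad(0\le t\le1). \tag{5}$$

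**Step 4. Reference value.** Set $\mathcal T_k=\max\{C_k,\phi(x_k,\theta_{k+1})\}$ and $P_k=\frac{1-r}2(h(x_k)-h(y_k))$. At a *restart*, set instead $\mathcal T_k=\phi(y_k,\theta_{k+1})$, $P_k=0$ and $Q_k=1$.

**Step 5. Line-search.** Let $t_k$ be the first t among $\tau_k,\tau_k/2,\dots$ with
$$\phi(y_k+td_k,\theta_{k+1})\le\mathcal T_k-P_k, \tag{6}$$
$$\theta_{k+1}\big(f(y_k+td_k)+\alpha ta_k\big)\le\mathcal T_k. \tag{7}$$

**Step 6. Update.** Set $x_{k+1}=y_k+t_kd_k$, $Q_{k+1}=\eta_kQ_k+1$ and
$$C_{k+1}=\big(\eta_kQ_k\mathcal T_k+\phi(x_{k+1},\theta_{k+1})\big)/Q_{k+1}.$$

The second inequality in (5) is required in [7] only on a fixed subinterval of $[0,1]$. It holds on all of $[0,1]$ when $h=\|H\|$, ∇H is Lipschitz and $\nabla H(y_k)d_k=0$. In that setting the standard direction, for which $\gamma=1$, is

$$d_k=\operatorname{Proj}_{T(y_k)}\big(y_k-\nabla f(y_k)\big)-y_k,\qquad T(y)=\{z\in\Omega:\nabla H(y)(z-y)=0\}. \tag{8}$$

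By (3), condition (4) holds for every parameter not exceeding $(1-r)/(2(\beta+1-r))$. Hence, as in [7, Theorem 1],
$$\theta_k\ge\bar\theta:=\min\Big\{\theta_0,\frac{1-r}{4(\beta+1-r)}\Big\}.$$
A *stage* is a maximal set of consecutive iterations with the same value $\theta=\theta_{k+1}$. The number J of stages is at most $1+\log_2(\theta_0/\bar\theta)$. Within a stage we write
$$\rho=\frac{1-\theta}{\theta},\qquad \Phi=f+\rho h=\frac{\phi(\cdot,\theta)}{\theta},\qquad F=f+\min\Big\{\rho,\frac{2\beta}{1-r}\Big\}h .$$
Thus $f\le F\le\Phi$, and the three functions agree at $y_k$ if $r=0$.

Put $\delta=r\min\{\beta,(1-r)^2/2\}$ and
$$\chi_k=a_k+\delta h(x_{k+1}),\qquad p_k=t_k\chi_k,\qquad N(\varepsilon)=\inf\{k:\chi_k\le\varepsilon^2\}.$$
At $k=N(\varepsilon)$ we have $\|d_k\|\le\varepsilon/\sqrt\gamma$. Moreover, $y_k$ is feasible if $r=0$, and $h(x_{k+1})\le\varepsilon^2/\delta$ otherwise.

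When k and k+1 lie in the same stage, we call step k *successful* if
$$F(y_{k+1})\le F(y_k)-p_k/4, \tag{9}$$
and *unsuccessful* otherwise. This test uses only values already computed. We study three rules.

- **Rule I (constant weight).** Take $\eta_k=1-1/Q$ for a fixed $Q\ge1$, take $\tau_k=1$, and never restart. This is the method of [7, Theorem 3] with a constant weight.
- **Rule II (restarted mean).** Take $\eta_k=1$ and $\tau_k=1$. Restart at the first iteration of each stage, and at iteration k+1 whenever step k is unsuccessful.
- **Rule III (restarted mean with a step cap).** Proceed as in Rule II with $\tau_0=1$, but set $\tau_{k+1}=\tau_k/2$ after an unsuccessful step and $\tau_{k+1}=\tau_k$ otherwise.

Our bounds involve any constants $1\le L\le\kappa$ such that
$$\Phi(y_k+td_k)\le\Phi(y_k)-ta_k+\kappa t^2a_k\qquad(0\le t\le1), \tag{10}$$
$$F(y_{k+1})\le F(y_k)-p_k+Lt_kp_k\qquad(k,\ k+1\text{ in the same stage}). \tag{11}$$
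These are not additional assumptions, because one can always take
$$\kappa=1+\frac1\gamma\Big(\frac K2+\frac{\bar\gamma}{\bar\theta}\Big),\qquad L=1+\frac1\gamma\Big(\frac K2+\frac{2\beta\bar\gamma}{1-r}\Big).$$
Indeed, (H1) and (5) give (10) and $F(x_{k+1})\le F(y_k)-t_ka_k+Lt_k^2a_k$. Also $F(y_{k+1})\le F(x_{k+1})-\delta h(x_{k+1})$, by (4) if $F=\Phi$ and by (3) otherwise. Adding these two inequalities gives (11).

Much smaller values of L may be valid. Consider the problems with constraint $X^TX=I$ and exact restoration in [7]. Adding a large multiple of $\|X\|_F^2$ to f, or multiplying H by a large factor, increases κ without bound. Neither operation changes the variation of f between restored points.

Finally, Δ denotes any positive number with
$$\Delta\ge\max_\Omega f-\min_\Omega f+\frac r{\bar\theta}\max_\Omega h. \tag{12}$$
Then $\min f\le F(y_k)\le\Phi(y_k)\le\min f+\Delta$ for all k.

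## 3 Convergence Analysis

We write $A\lesssim B$ when A is at most B times a constant depending only on r and α. Set $\nu=2/(1-r)^2$ and, in the stage of iteration k,
$$c_k=\mathcal T_k/\theta,\qquad g_k=c_k-\Phi(x_{k+1}),\qquad D_k=g_k+h(x_{k+1})/\theta,$$
$$s_k=c_k-F(y_k),\qquad e_k=c_k-P_k/\theta-\Phi(y_k).$$
Here $s_k$ is the gap below the reference value, and $e_k$ is the part of it available to the line-search. By (6), $g_k\ge P_k/\theta\ge0$. By (4), Step 4 and the inequality $P_k/\theta+\rho h(y_k)\le h(x_k)/\theta$,
$$0\le e_k\le s_k\le e_k+h(x_k)/\theta. \tag{13}$$

The first lemma relates the step length to $e_k$.

**Lemma 1.** *Under each rule, Step 5 terminates and $t_k\ge\bar t:=(1-\alpha)/(4\kappa)$. If $t_k<\tau_k$, then $4\kappa t_k^2a_k>e_k$. If step k is unsuccessful, then $t_k>3/(4L)$. Moreover, $\tau_k>3/(8L)$ for all k.*

**Proof:** If t violates (6) or (7), then $\Phi(y_k+td_k)>c_k-P_k/\theta-\alpha ta_k$. By (10),
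$$\kappa t^2a_k>e_k+(1-\alpha)ta_k .$$
Thus every rejected t exceeds $(1-\alpha)/\kappa$, and Step 5 terminates. Taking $t=2t_k$ proves the assertion on $e_k$.

If (9) fails, then (11) gives $Lt_k>3/4$. So the cap is halved only when it exceeds $3/(4L)$. Finally, $t_k\ge\min\{\tau_k,(1-\alpha)/(2\kappa)\}\ge\bar t$. □

The restarts divide each stage into *cycles*, each beginning with a restart. Under Rule I, we regard each stage as one cycle. The cap $\tau_k$ is constant on a cycle. Part (c) of the next lemma is the source of the acceleration.

**Lemma 2.** *Let k and k+1 lie in the same stage.*

*(a) $\max\{\alpha p_k,\ c_k-f(x_{k+1})\}\le D_k\le\nu\,(c_k-\Phi(y_{k+1}))$.*

*(b) If they lie in the same cycle, then $c_{k+1}=c_k-g_k/Q_{k+1}$, $D_k\le g_k+\nu g_{k+1}$ and*
$$s_{k+1}\ge(1-1/Q_{k+1})\big(c_k-F(y_{k+1})\big). \tag{14}$$

*(c) If $k-1,k,k+1$ lie in the same cycle, $Q_{k+1}\ge2$ and $k+1<N(\varepsilon)$, then*
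$$p_k+p_{k+1}\ge\min\Big\{\tau_k\varepsilon^2,\ \frac\varepsilon4\sqrt{\frac{s_k}{\nu\kappa}}\Big\}. \tag{15}$$

**Proof:** (a) By (7), $\alpha t_ka_k\le c_k-f(x_{k+1})=g_k+\rho h(x_{k+1})$. Since $\delta\le1$ and $\rho+1=1/\theta$, the first inequality follows. The second holds because (3) and (4) give
$$\Phi(x_{k+1})-\Phi(y_{k+1})\ge h(x_{k+1})/(\nu\theta).$$

(b) By Step 6, $C_{k+1}/\theta=c_k-g_k/Q_{k+1}\ge\Phi(x_{k+1})$. Hence $\mathcal T_{k+1}=C_{k+1}$. At every iteration j without a restart,
$$h(x_j)/\theta\le\nu P_j/\theta\le\nu g_j. \tag{16}$$
Taking $j=k+1$ bounds $D_k$. Inequality (14) follows from $g_k\le c_k-\Phi(y_{k+1})\le c_k-F(y_{k+1})$.

(c) By (4) and (b), $e_{k+1}\ge c_{k+1}-\Phi(x_{k+1})\ge g_k/2$. Then (13) and (16) give $s_k\le e_k+2\nu e_{k+1}$. So $e_j\ge s_k/(4\nu)$ for some $j\in\{k,k+1\}$. If $t_j=\tau_j$, then $p_j\ge\tau_k\varepsilon^2$. Otherwise Lemma 1 gives
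$$p_j\ge\varepsilon\sqrt{t_j^2\chi_j}\ge\varepsilon\sqrt{e_j/(4\kappa)}.\qquad\square$$

We now show that the progress within a cycle grows quadratically with its length, until the cap takes effect.

**Lemma 3.** *Under Rule II or III, let a cycle start at ℓ and contain ℓ′. Put $S=\sum_{k=\ell}^{\ell'-1}p_k$. Then $S\le4\Delta$, and every k in the cycle satisfies*
$$4(k-\ell+1)s_k\ge\sum_{i=\ell}^{k-1}(i-\ell+1)p_i. \tag{17}$$
*If $\ell'<N(\varepsilon)$, then*
$$\ell'-\ell\lesssim\frac{S}{\tau_\ell\varepsilon^2}+\frac{\sqrt{\kappa S}}{\varepsilon}. \tag{18}$$

**Proof:** Shift the indices so that $\ell=0$. Then $Q_k=k+1$ on the cycle. All steps before ℓ′ are successful, so $S\le4(F(y_0)-F(y_{\ell'}))\le4\Delta$. By (9) and (14),
$$(k+2)s_{k+1}\ge(k+1)(s_k+p_k/4).$$
Summing gives (17).

Put $Z_k=\sum_{i<k}(i+1)p_i$ and $\mu_k=\min\{\tau_0,k/\kappa\}$. We claim that
$$Z_k\ge\xi\varepsilon^2k^2\mu_k\quad\text{for odd }k\le\ell',\qquad \xi=\min\Big\{\frac{1-\alpha}4,\frac1{208^2\nu}\Big\}.$$
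For $k=1$ this follows from $p_0\ge\bar t\varepsilon^2$. Suppose it holds for k, with $k+2\le\ell'$. By (15) and (17),
$$Z_{k+2}-Z_k\ge\min\Big\{k\tau_0\varepsilon^2,\ \frac\varepsilon8\sqrt{\frac{kZ_k}{\nu\kappa}}\Big\}\ge\frac18\sqrt{\frac\xi\nu}\;\varepsilon^2k\mu_k\ge26\,\xi\varepsilon^2k\mu_k .$$
Since $(k+2)^2\mu_{k+2}\le(1+2/k)^3k^2\mu_k\le(k^2+26k)\mu_k$, the claim holds for k+2.

If $\ell'\ge1$, take the largest odd $k\le\ell'$. Then $k\ge\ell'/2$ and
$$S\ge Z_k/k\ge\tfrac14\xi\varepsilon^2\min\{\tau_0\ell',\ \ell'^2/\kappa\},$$
which gives (18). □

The unsuccessful step that ends a cycle may undo much of this progress. The next lemma shows that enough of it remains.

**Lemma 4.** *Under Rule II or III, let the cycle $\ell,\dots,\ell'$ end with an unsuccessful step, and put $G=\Phi(y_\ell)-\Phi(y_{\ell'+1})$. Then $G\ge 0$ and $\sum_{k=\ell}^{\ell'}p_k\lesssim LG$. Under Rule II, if $\ell'<N(\varepsilon)$, then*
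$$\ell'-\ell+1\lesssim\sqrt{\kappa L}\;G\,\varepsilon^{-2}.$$

**Proof:** We have $\Phi(y_\ell)=c_\ell\ge c_{\ell'}$, so Lemma 2(a) gives $\alpha p_{\ell'}\le D_{\ell'}\le\nu G$. Consequently,
$$F(y_\ell)-F(y_{\ell'+1})\le G+\rho h(y_{\ell'+1})\le G+D_{\ell'}\lesssim G .$$
With S as in Lemma 3, (9) and (11) yield
$$S\le4\big(F(y_\ell)-F(y_{\ell'})\big)\lesssim G+Lt_{\ell'}p_{\ell'}. \tag{19}$$
As $t_{\ell'}\le1$, we get $S+p_{\ell'}\lesssim LG$.

Now let $\ell'<N(\varepsilon)$. Then $3/(4L)<t_{\ell'}\le p_{\ell'}/\varepsilon^2\lesssim G/\varepsilon^2$. Hence $1\lesssim LG/\varepsilon^2$, and (19) also gives $S\lesssim LG^2/\varepsilon^2$. Insert the two bounds for S in the two terms of (18), with $\tau_\ell=1$. This gives
$$\ell'-\ell+1\lesssim\big(L+\sqrt{\kappa L}\big)G\varepsilon^{-2},$$
and $L\le\kappa$ completes the proof. □

The convergence result of [7] persists, in summable form, although Rules II and III use the weight one excluded there.

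**Theorem 1.** *Under each rule, $\sum_k\big(h(x_k)+a_k+\|d_k\|^2\big)<\infty$. In particular, $N(\varepsilon)$ is finite for every $\varepsilon>0$.*

**Proof:** It suffices to consider the last stage. Under Rule I we have $Q_k\le Q$ and $c_k\ge\min f$. So Lemma 2 gives $\sum g_k<\infty$, and then $\sum p_k<\infty$.

Under the other rules, the numbers G of Lemma 4 telescope to at most Δ. An infinite cycle, if there is one, contributes at most $4\Delta$ by Lemma 3. Again $\sum p_k<\infty$.

Now $p_k\ge\bar ta_k\ge\bar t\gamma\|d_k\|^2$, and by (3) and (5),
$$h(x_{k+1})\le rh(x_k)+(\bar\gamma/\gamma)a_k. \tag{20}$$
The assertion follows because $r<1$. □

Thus every limit point of $\{y_k\}$ is feasible. With the directions (8), it satisfies the approximate gradient projection condition [11] in the form used in [6].

We turn to complexity, beginning with the method of [7].

**Theorem 2.** *Let $0<\varepsilon^2\le\Delta$ and $B=\max_\Omega|f|+\max_\Omega h$. Under Rule I,*
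$$N(\varepsilon)\lesssim J\Big[\Big(\frac\kappa Q+Q\sqrt{\kappa L}\Big)\frac{\Delta}{\varepsilon^2}+Q\log\Big(3+\frac{B}{\bar\theta\Delta}\Big)\Big].$$
*If moreover $f(x_k)-f(y_k)\le h(x_k)/\theta_{k+1}$ for all k, then $Q\sqrt{\kappa L}$ may be replaced by $QL$.*

**Proof:** We count the iterations of one stage that precede $N(\varepsilon)$.

*The initial iterations.* Put $E_k=c_k-\max f$. Since $\mathcal T_k\le B$, we have $E_k\le2B/\bar\theta$. By Lemma 2,
$$E_k\le\nu(g_k+g_{k+1})\le\nu Q(E_k-E_{k+2})$$
whenever k+2 is in the stage, that is, $E_{k+2}\le(1-1/(\nu Q))E_k$. Discard a number of iterations bounded by the logarithmic term of the theorem. We may then assume that the remaining ones form an interval $[\ell,\ell']$, where ℓ is not the first iteration of the stage, $\ell\ge Q$ and $E_\ell\le\Delta$.

On this interval $\min f\le c_k\le\min f+2\Delta$. Lemma 2 therefore gives
$$\alpha\sum_{k=\ell}^{\ell'-2}p_k\le\sum_{k=\ell}^{\ell'-2}D_k\lesssim Q\Delta. \tag{21}$$
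If $Q\le4$, the result follows from (21) and $p_k\ge\bar t\varepsilon^2$. So let $Q>4$. For $k\ge\ell$ we have $Q_{k+1}=Q\big(1-(1-1/Q)^{k+2}\big)\ge Q/2>2$.

*Growth of the gap.* Put $\bar s=3\alpha\varepsilon^2/(8\nu L)$. If step $k\in[\ell,\ell'-1]$ is unsuccessful, then (14) and Lemmas 1 and 2(a) give $s_{k+1}\ge\alpha p_k/(2\nu)\ge\bar s$. Hence, whether the step is successful or not,
$$s_{k+1}\ge\min\{\bar s,\ (1-2/Q)(s_k+p_k/4)\}. \tag{22}$$
Apply (22) twice, and use (15) and $\bar s/4\le\varepsilon^2/16$. For $\ell\le k\le\ell'-2$ we obtain
$$s_{k+2}\ge\min\Big\{\frac{\bar s}4,\ \Big(1-\frac4Q\Big)s_k+\frac{\varepsilon}{64}\sqrt{\frac{s_k}{\nu\kappa}}\Big\}. \tag{23}$$

Let
$$q=\min\{Q,\sqrt{\kappa/L}\},\qquad \xi=\min\Big\{\frac{1-\alpha}{32},\frac{3\alpha}{32\nu},\frac1{448^2\nu}\Big\}.$$
Then $\xi\varepsilon^2q^2/\kappa\le\bar s/4$. We claim that, for every integer $j\ge1$,
$$s_k\ge\xi\varepsilon^2\min\{j,q\}^2/\kappa\qquad(\ell+2j-1\le k\le\ell').$$
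For $j=1$, use (22) and $p_k\ge\bar t\varepsilon^2$. For the induction step, put $w=\min\{j,q\}\in[1,Q]$. The second entry in (23) increases with $s_k$, so it is at least
$$\xi\varepsilon^2(w^2-4w+7w)/\kappa\ge\xi\varepsilon^2(w+1)^2/\kappa .$$
This proves the claim. By (15),
$$p_k+p_{k+1}\gtrsim q\varepsilon^2/\kappa\qquad(\ell+2Q+1\le k<\ell'). \tag{24}$$

*Counting.* Call $k\in[\ell,\ell']$ *high* if $s_k\ge\bar s$. For a high $k<\ell'$, (15) gives $p_k+p_{k+1}\gtrsim\varepsilon^2/\sqrt{\kappa L}$. By (21), the number of high indices is $\lesssim Q\sqrt{\kappa L}\,\Delta/\varepsilon^2$. Under the additional hypothesis, $s_{k+1}\le c_k-f(y_{k+1})\le2D_k$, and (21) improves this count to $\lesssim QL\Delta/\varepsilon^2$.

To count the other indices, let
$$V_k=\max\{F(y_k),\ c_k-\bar s\}\in[\min f,\ \min f+2\Delta].$$
If k+1 is high, then $V_{k+1}=c_{k+1}-\bar s\le V_k$. If it is not, step k was successful, and $V_{k+1}=F(y_{k+1})\le V_k-p_k/4$. Thus $V_k$ is nonincreasing, and $p_k+p_{k+1}\le4(V_k-V_{k+2})$ whenever neither k+1 nor k+2 is high. By (24), the number of such k is
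$$\lesssim Q+\frac{\kappa\Delta}{q\varepsilon^2}\le Q+\Big(\frac\kappa Q+\sqrt{\kappa L}\Big)\frac{\Delta}{\varepsilon^2}.$$
Add the two counts and sum over the stages. For the last assertion, also use $2\sqrt{\kappa L}\le\kappa/Q+QL$. □

The choice $Q=(\kappa/L)^{1/4}$ thus lowers the coefficient from κ to $\kappa^{3/4}L^{1/4}$. Our main theorem shows that restarts give a better bound without knowledge of either constant.

**Theorem 3.** *Let $0<\varepsilon^2\le\Delta$. Under Rule II,*
$$N(\varepsilon)\lesssim J\sqrt{\kappa L}\,\frac{\Delta}{\varepsilon^2}.$$
*Under Rule III,*
$$N(\varepsilon)\lesssim JL\frac{\Delta}{\varepsilon^2}+(J+\log L)\frac{\sqrt{\kappa\Delta}}{\varepsilon}.$$

**Proof:** Split the iterations before $N(\varepsilon)$ into cycles, the last one possibly truncated. In each stage, all these pieces but at most one end with an unsuccessful step. By Lemma 3, a piece with cap τ has length
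$$\lesssim\frac{\Delta}{\tau\varepsilon^2}+\frac{\sqrt{\kappa\Delta}}\varepsilon. \tag{25}$$

Under Rule II, apply Lemma 4 to the pieces that end with an unsuccessful step. Their values G sum to at most Δ in each stage. Each of the at most J other pieces has length $\lesssim\sqrt\kappa\,\Delta/\varepsilon^2$ by (25). This proves the first bound.

Under Rule III, Lemma 1 allows at most $\log_2(8L/3)$ unsuccessful steps. The values $1/\tau$ of the cycles they end form a geometric progression with sum at most $8L/3$. Each other piece has $1/\tau\le8L/3$. Summing (25) proves the second bound. □

The observation in [7] that non-monotonicity reduces backtracking also has a rigorous form.

**Theorem 4.** *Consider Rule III, or a run of Rule II with finitely many restarts. As $N\to\infty$, the number of $k<N$ with $t_k<\tau_k$ is $O(\log N)$. It stays bounded if $\sum_k ka_k<\infty$.*

**Proof:** In both cases there is a last cycle. Number its iterations from zero. By Lemma 1 there is no backtracking when $a_k=0$, so assume that some $a_k$ is positive. Put
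$$w_k=\kappa a_k+h(x_k)/\theta,\qquad X_k=\sum_{i<k}(i+1)a_i,\qquad Y_k=\sum_{i<k}(i+1)w_i .$$
Iterating (20) and using $i+1\le(j+1)(i-j+1)$ for $j<i$, we get $Y_k=O(1+X_k)$. Hence $0<Y_k\le AX_k$ for all large k, with a constant A depending on the run.

If $t_k<\tau_k$, then $2t_k\le1$, so Lemma 1 and (13) give $w_k>s_k$. By (17), $(k+1)w_k\ge\bar tX_k/4$. For large k, every backtracking iteration therefore multiplies the nondecreasing sequence $Y_k$ by at least $1+\bar t/(4A)$. Theorem 1 gives $Y_N=O(N)$, and $Y_N$ is bounded if $X_N$ is. □

In particular, Rule II avoids the Maratos effect with no multiplier in the penalty function and no correction of the trial points.

**Corollary 1.** *Use Rule II with $r=0$, $\nabla H(y_k)d_k=0$ and $\|y_k-x_k\|=O(h(x_k))$. Suppose that $y_k\to x^*$ and that f and H are $C^2$ near $x^*$. Suppose that, for some λ, the Lagrangian $f+\lambda^TH$ has zero gradient at $x^*$ and Hessian W positive definite on $\ker\nabla H(x^*)$. If $y_k+d_k-x^*=o(\|y_k-x^*\|)$, then $t_k=1$ for all large k and $\{y_k\}$ converges superlinearly.*

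**Proof:** Put $z_k=y_k-x^*$ and $q_k=z_k^TWz_k$. By (5), $h(x_{k+1})=O(\|z_k\|^2)$, so
$$z_{k+1}=(1-t_k)z_k+o(\|z_k\|).$$
Since $t_k\ge\bar t$, the convergence is at least linear. Feasibility gives $\nabla H(x^*)z_k=o(\|z_k\|)$, so $q_k$ is eventually at least a fixed positive multiple of $\|z_k\|^2$.

Expanding the Lagrangian at $x^*$ gives $a_k=q_k+o(q_k)$ and
$$f(y_k)-f(y_{k+1})=t_k(1-t_k/2)q_k+o(q_k).$$
Thus (9) holds for all large k, and $\sum ka_k<\infty$. By Theorem 4, eventually $t_k=1$, and then $z_{k+1}=o(\|z_k\|)$. □

## 4 Worst-case Results

One family of problems, posed on a thin helix, gives all the lower bounds of the introduction.

**Theorem 5.** *Let $L\ge1$, $\kappa\ge8L$, $0<\varepsilon^2\le\Delta/(12\kappa)$ and $\theta_0,\alpha\in(0,1)$. There is a problem (1) with $n=3$, $m=2$, $K\le14\kappa$, $h=\|H\|$ and a Lipschitz Jacobian of full rank, together with a feasible $x_0$ and an exact restoration ($r=0$), with the following properties. For the directions (8) and any steps $t_k\in(0,1]$, the penalty parameter never changes and (10)–(12) hold. Moreover:*

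*(a) For any such steps, $N(\varepsilon)\ge L\Delta/(8\varepsilon^2)$.*

*(b) If $t_k$ is obtained from Step 5 with $\tau_k=1$ and arbitrary numbers $\mathcal T_k,P_k$, then $N(\varepsilon)\ge\sqrt{\kappa L}\,\Delta/(16\varepsilon^2)$.*

*(c) If Algorithm 1 runs without restarts, with $\tau_k=1$ and any weights $\eta_k\in[0,1]$ such that $Q_k\le Q$, then $N(\varepsilon)\ge\kappa\Delta/(64Q\varepsilon^2)$.*

*Parts (b) and (c) remain true if (7) is omitted. In particular, (c) with $Q=1$ applies to the monotone method of [6].*

**Proof:** *The problem.* Let $t_*\le1$ be the power of two in $[1/L,2/L)$. Put $M=\kappa/2$ and $R^2=2t_*/M$. Then $Mt_*\ge4$ and $2R^2\le t_*^2$.

Define $\psi:\mathbb R\to\mathbb R$ by $\psi(0)=0$ and the following continuous derivative: ψ′ equals M on $(-\infty,R^2]\cup[2t_*^2,\infty)$, vanishes on $[2R^2,t_*^2]$, and is affine on the two remaining intervals. Then ψ is nondecreasing and
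$$\psi(t^2)=Mt^2\ \ (0\le t\le R),\qquad\psi(t^2)=3t_*\ \ (\sqrt2R\le t\le t_*),\qquad\psi(t^2)\ge4t\ \ (t\ge2t_*).$$
For $t\in[0,1]$ it follows that
$$t^2\le\psi(t^2)\le Mt^2,\qquad\psi(t^2)-t\ge t_*\ \text{ if }t\ge R,\qquad\psi(t^2)\ge\tfrac32t\ \text{ if }t\ge t_*. \tag{26}$$

Identify $\mathbb R^3$ with the pairs $(u,z)\in\mathbb R\times\mathbb C$. With $U=\Delta/(4\varepsilon^2)$, set
$$f=-2u+2\psi(|z|^2-R^2),\qquad H=\theta_0R\,(z-Re^{iu/R}),\qquad\Omega=[0,U+1]\times\{|z|\le2\}.$$
Since $|z|^2|\psi''(|z|^2-R^2)|\le3M$ almost everywhere, ∇f is Lipschitz with constant $28M=14\kappa$. The range of f on Ω has length at most $2U+2+8M\le\Delta/\varepsilon^2$.

The problem in the theorem is the rescaled one, with data $\varepsilon^2f(\cdot/\varepsilon)$, $\varepsilon^2H(\cdot/\varepsilon)$ and $\varepsilon\Omega$. It satisfies (12). Rescaling multiplies $\chi_k$ by $\varepsilon^2$ and preserves the step lengths and the constants K, κ and L. We may therefore work with the unscaled data and the threshold $\chi_k\le1$.

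*The iteration.* The feasible points are $y(u)=(u,Re^{iu/R})$, and we start at $y(0)$. For $u\le U$, the direction (8) at $y(u)$ is $d=(1,ie^{iu/R})$, and $\chi_k=a_k=2$. The point $y(u)+td$ has $|z|^2=R^2+t^2$. Hence
$$f(y(u)+td)=f(y(u))-2t+2\psi(t^2),$$
$$h(y(u)+td)=\omega(t):=\theta_0R^2\big|1+it/R-e^{it/R}\big| .$$
The derivative of $|1+is-e^{is}|^2$ is $2s(1-\cos s)$, so ω is nondecreasing. Also $\omega(t)\le\theta_0t^2/2$, and ρω is Lipschitz with constant at most 2. Thus
$$\Phi(y(u)+td)=f(y(u))-2t+\Psi(t),\qquad\Psi(t):=2\psi(t^2)+\rho\omega(t)\le2\kappa t^2,$$
which gives (10).

Restore $y(u)+td$ to $y(u+t)$ if $t<t_*$, and to $y(u)$ if $t\ge t_*$. Then (11) holds, in the second case because $Lt\ge1$. By (26), the restoration lowers f by at least $\omega(t)$ in both cases. So (3) holds, and (4) holds with the parameter $\theta_0$.

For $u>U$, the direction (8) is $(U+1-u)d$, and we always restore by keeping the first coordinate. Conditions (3), (4), (10) and (11) then hold for the same reasons. The threshold $\chi_k\le1$ cannot be reached until $u>U$, so it remains to bound the advance of u per iteration.

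(a) The advance is less than $t_*<2/L$. Hence $N(\varepsilon)\ge UL/2$.

(b) On $[\sqrt2R,t_*]$, the left sides of (6) and (7) are nonincreasing in t. If some trial step in $[\sqrt2R,t_*)$ were acceptable, then $t_*$, which is tried earlier, would be acceptable too. Thus either $t_k\ge t_*$ and u does not advance, or $t_k<\sqrt2R\le4/\sqrt{\kappa L}$. Hence $N(\varepsilon)\ge U\sqrt{\kappa L}/4$.

(c) If $Q>\frac14\sqrt{\kappa/L}$, the assertion follows from (b). Otherwise let $\hat t$ be the power of two in $[Q/M,2Q/M)$. Then $2\hat t\le R$. We show by induction that, while $u\le U$,
$$s_k\le\Psi(\hat t)+2(Q-1)\hat t\qquad\text{and}\qquad t_k\le\hat t .$$

We have $s_0=0$. Suppose the bound on $s_k$ holds and that a step $t\ge2\hat t$ satisfies (6). Then $\Psi(t)-2t\le s_k$. Since ω is nondecreasing,
$$\psi(t^2)-t\le M\hat t^{\,2}+(Q-1)\hat t<2M\hat t^{\,2}\le t_* .$$
For $t\ge R$ this contradicts (26). For $t\le R$ it contradicts $Mt^2-t\ge Mt^2/2\ge2M\hat t^{\,2}$. All trial steps are powers of two, so $t_k\le\hat t<t_*$.

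Step 6 now gives
$$s_{k+1}=\Big(1-\frac1{Q_{k+1}}\Big)(s_k+2t_k)+\frac{\Psi(t_k)}{Q_{k+1}}\le\Psi(\hat t)+\Big(1-\frac1Q\Big)2Q\hat t,$$
which closes the induction. Hence $N(\varepsilon)\ge U/\hat t\ge U\kappa/(4Q)$. □

The induction in (c) uses only the monotonicity of ρω. For $\kappa\ge16L$, the monotone method therefore remains this slow for every $\theta_0\le1/2$ and every positive rescaling of H.

## 5 Conclusion

When κ/L is large, the non-monotone Inexact Restoration Method has a better worst-case complexity than the monotone one. For each value of the penalty parameter, memory $Q\le(\kappa/L)^{1/4}$ gains a factor of order exactly Q. The restarted mean gains a factor of order $\sqrt{\kappa/L}$, and no reference value can gain more while the step is halved from one. With a step cap, κ disappears from the leading term.

These gains concern the curvature constants, while the order $\varepsilon^{-2}$ is unchanged. We have not determined whether the term $Q\sqrt{\kappa L}$ in Theorem 2 is sharp for larger Q, or whether the factor J is necessary.
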